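\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bd}{\mathbf d}
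\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\bk}{\mathbf k}\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}\newcommand{\bt}{\mathbf t}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bone}{\mathbf 1}
\newcommand{\bPi}{\bm\Pi}\newcommand{\bPsi}{\bm\Psi}\newcommand{\bPhi}{\bm\Phi}
\newcommand{\bGam}{\bm\Gamma}\newcommand{\bLam}{\bm\Lambda}\newcommand{\bTh}{\bm\Theta}
\newcommand{\bOm}{\bm\Omega}\newcommand{\bXi}{\bm\Xi}\newcommand{\bdel}{\bm\delta}
\newcommand{\bphi}{\bm\phi}\newcommand{\bpi}{\bm\pi}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
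\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Decentralized Constrained Optimization:\\ Reciprocity and the Optimal Rate of Double Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of smooth convex functions over an intersection of privately known convex sets on a strongly connected directed graph. For the DAGP algorithm of Shahriari-Mehr, Bosch and Panahi, we improve the rate from $O(1/\sqrt N)$ to the optimal $O(1/N)$, under the inequality on which the original analysis rests. We also show that DAGP diverges on a linear system in three unknowns unless an explicit matrix built from its weights is symmetric and positive semidefinite. For balanced weights and small steps, this condition characterizes convergence. Finally, we modify DAGP so that, with constant coefficients and the same communication per iteration, it has rate $O(1/N)$ and convergent iterates on every strongly connected directed graph.
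\end{abstract}

\section{Introduction}

In the Decentralized Constrained Optimization Problem (DCOP), $M\ge2$ nodes cooperate to solve
\begin{equation}\label{eq:prob}
\min_{\bx\in\bbR^m}\ \sum_{v=1}^M f_v(\bx)\qquad\text{s.t.}\quad \bx\in\bigcap_{v=1}^M S_v ,
\end{equation}
where only node $v$ knows $f_v$ and $S_v$, and messages travel along directed links. The simplest methods for this task repeat one fixed rule: each node evaluates one gradient, computes one projection and broadcasts once.

Shahriari-Mehr, Bosch and Panahi \cite{dagp} proposed such a method, Double Averaging and Gradient Projection (DAGP). Their main theorem bounds the objective error, the disagreement and the distance to each constraint set by $O(1/\sqrt N)$ at the averaged iterates. It requires a kernel condition on the two gossip matrices, and an implicit spectral condition whose role is to supply a certain \emph{aggregate lower bound}. The later analyses \cite{dagp2,asy} give the same rate, and \cite{asy} describes it as not improvable without stronger assumptions. This paper determines the correct rate, identifies a structural obstruction to convergence, and removes that obstruction.

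\subsection{Contributions}
\begin{itemize}
\item Under the aggregate lower bound of \cite{dagp}, unmodified DAGP has all three errors of order $O(1/N)$ (Theorem~\ref{thm:rate}). This order is optimal in the worst case. If the second averaging loop is strictly stable, the iterates themselves converge and tail averages have error $o(1/N)$.
\item We find a necessary condition for convergence, which we call \emph{reciprocity}. Without it, DAGP diverges exponentially on some problem, whatever the step sizes (Theorem~\ref{thm:div}). Under the kernel condition, the weights used in \cite{dagp} are reciprocal only on undirected graphs.
\item For balanced weights and an explicit range of parameters, reciprocity is also sufficient (Theorem~\ref{thm:iff}). In that range, either DAGP has rate $O(1/N)$ on all problems or it diverges on one.
\item We give a variant, I-DAGP, that has all the guarantees of the first item on \emph{every} strongly connected directed graph, with explicit parameters and with no kernel, spectral or balance condition (Theorem~\ref{thm:all}). For both methods, a local anchoring step gives the rate $O(1/N)$ at the last iterate.
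\end{itemize}

\subsection{Literature Review}

\subsubsection{Decentralized optimization over undirected graphs}
With symmetric gossip matrices, PG-EXTRA \cite{pgextra} and NIDS \cite{nids} handle private nonsmooth terms with a constant step size. Such methods are closely related to primal--dual splitting, for which ergodic $O(1/N)$ rates are classical \cite{cp}. The symmetry supplies the metric in which the iteration is nonexpansive.

\subsubsection{Decentralized optimization over directed graphs}
Push-Pull methods \cite{pushpull,ab} pair a row-stochastic with a column-stochastic matrix and converge linearly on smooth, strongly convex, unconstrained problems. Gharesifard and Cort\'es \cite{gc} showed that continuous-time saddle-point dynamics can fail on balanced directed graphs, and that a suitable gain repairs them for smooth objectives. The instability found here is caused by the constraints and persists for all step sizes.

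\subsubsection{Decentralized constrained optimization}
On directed graphs, private constraints have been treated with diminishing step sizes \cite{mai,liu}. Projected Push-Pull \cite{ppp} allows a constant step, but needs a common constraint set. The order $O(1/N)$ is known for ADMM schemes that run an inner consensus loop in each iteration, either to increasing accuracy \cite{khatana} or to exact finite-time termination \cite{jiang}. For a fixed rule with one communication round per iteration, the best published guarantee that we know is the conditional $O(1/\sqrt N)$ bound of \cite{dagp,dagp2,asy}.

Several of our tools come from elsewhere. The Lyapunov function is the available storage of Willems \cite{willems}; see \cite{hu} for dissipativity in optimization. Reciprocity is the analogue of the classical condition on the residues of a positive real matrix \cite{anderson}. Integral action and higher-order tracking are established ideas in dynamic average consensus \cite{freeman,zhu}. Anchoring is due to Halpern \cite{halpern}, with the rate of Lieder \cite{lieder}, and the passage from summable residuals to little-$o$ rates follows \cite{davis}.

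\subsection{Paper Outline}
Section~\ref{sec:alg} presents the two algorithms and the theorems. Section~\ref{sec:ex} applies them to concrete weights and gives the lower bound. The theorems are proved in Appendices A--D. We first fix some terminology.

\begin{definition}[Normal cone and projection]
For a closed convex set $S$, the Euclidean projection is $P_S$. The normal cone at $\bx\in S$ is $\partial I_S(\bx)=\{\bg:\ip{\bg}{\by-\bx}\le0\text{ for all }\by\in S\}$, and it is empty for $\bx\notin S$.
\end{definition}

\begin{definition}[Graphs]
The adjacency matrix $\bA$ has $a_{vu}=1$ if $u\ne v$ can send to $v$, and $a_{vu}=0$ otherwise. With the diagonal in- and out-degree matrices, the two Laplacians are $\bL^{\rm in}=\bD^{\rm in}-\bA$ and $\bL^{\rm out}=\bD^{\rm out}-\bA$.
\end{definition}

\subsection{Mathematical Notation}
Superscripts index nodes and subscripts index iterations. The matrix $\bX_n\in\bbR^{M\times m}$ has rows $\bx^v_n$, and likewise for other letters. We put $F(\bX)=\sum_vf_v(\bx^v)$, and $P_S(\bX)$ projects row $v$ onto $S_v$. The Frobenius inner product and norm are $\ip\cdot\cdot$ and $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. Finally,
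\[
\bJ=\tfrac1M\bone\bone^T,\qquad \bPi=\bI-\bJ,\qquad \Delta\bU_n=\bU_{n+1}-\bU_n,\qquad \bar\bX_N=\frac1N\sum_{n=1}^N\bX_n .
\]

\section{Problem Setting and Proposed Algorithm}\label{sec:alg}

\subsection{Problem Formulation}
Let $f^*$ be the optimal value of \eqref{eq:prob}. For a matrix $\bX$ with $\bx^v\in S_v$ for all $v$, define
\[
\err(\bX)=|F(\bX)-f^*|+\|\bPi\bX\| .
\]
If $\bar\bx$ is the mean of the rows, then $\dist(\bar\bx,S_v)\le\|\bar\bx-\bx^v\|\le\|\bPi\bX\|$. Hence $\err$ controls optimality, consensus and feasibility, and the conclusion of \cite[Theorem 2]{dagp} reads $\err(\bar\bX_N)=O(1/\sqrt N)$. The average there runs over $0\le n<N$, which changes it by $O(1/N)$ when the iterates are bounded.

\subsection{DAGP and I-DAGP Algorithms}
Let $\bW$ have zero row sums, let $\bQ$ have zero column sums, and let $\mu,\rho,\alpha>0$. After its intermediate variable is eliminated, DAGP is
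\begin{align}
\bX_{n+1}&=P_S\big((\bI-\bW)\bX_n-\mu(\nabla F(\bX_n)-\bG_n)\big),\label{eq:dx}\\
\bG_{n+1}&=\bG_n+\tfrac\rho\mu\bE_n+\alpha(\bH_n-\bG_n),\qquad \bE_n:=(\bI-\bW)\bX_n-\bX_{n+1},\label{eq:dg}\\
\bH_{n+1}&=\bH_n-\bQ(\bH_n-\bG_n).\label{eq:dh}
\end{align}
Its state is $\bPsi_n=(\bX_n,\bG_n,\bH_n)$, initialized with $\bone^T\bH_0=0$.

Our variant, DAGP with integral action (I-DAGP), has parameters $\mu,\kappa,\gamma>0$. Node $v$ performs
\begin{align}
\bx^v_{n+1}&=P_{S_v}\big(\by^v_n-\mu(\nabla f_v(\by^v_n)-\bg^v_n)\big),\label{eq:ix}\\
\bg^v_{n+1}&=\bg^v_n+\tfrac{2\kappa}\mu(\by^v_n-\bx^v_{n+1}),\label{eq:ig}\\
\bp^v_{n+1}&=\bp^v_n-\textstyle\sum_uq_{vu}\bp^u_n+(\bg^v_{n+1}-\bg^v_n)+\kappa(\bg^v_n-\bh^v_n),\label{eq:ip}\\
\bh^v_{n+1}&=\bh^v_n+\textstyle\sum_uq_{vu}\bp^u_n,\label{eq:ih}\\
\by^v_{n+1}&=\by^v_n-\textstyle\sum_uw_{vu}\by^u_n-\gamma\mu(\bp^v_{n+1}-\bp^v_n)-\kappa\br^v_n,\label{eq:iy}\\
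\br^v_{n+1}&=\br^v_n+\textstyle\sum_uw_{vu}\by^u_n.\label{eq:ir}
\end{align}
Its state is $\bPsi_n=(\bY_n,\bG_n,\bP_n,\bH_n,\bR_n)$, initialized with $\bH_0=\bR_0=0$. As in DAGP, an iteration costs each node one gradient, one projection and one broadcast of two vectors, here $(\by^v_n,\bp^v_n)$.

The motivation is as follows. Repeated averaging with $\bQ$ tends to a rank-one matrix $\bpi\bone^T$, and repeated averaging with $\bW$ tends to $\bone\bphi^T$. Neither limit need be symmetric, but their composition $(\bphi^T\bpi)\bone\bone^T$ always is. I-DAGP places the two averagings in series in this order. The accumulators $\bh^v$ and $\br^v$ cancel the first-order lag of each averaging, which would otherwise spoil the symmetry.

\subsection{Convergence Analysis}

\subsubsection{Assumptions}

\begin{assumption}\label{as:f}
Each $f_v$ is convex with an $L$-Lipschitz gradient, where $L>0$. Each $S_v$ is closed and convex.
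\end{assumption}

\begin{assumption}\label{as:opt}
There is an \emph{optimal pair} $(\bx^*,\bG^*)$, meaning that $\bone^T\bG^*=0$ and row $v$ of $\bG^*$ lies in $\nabla f_v(\bx^*)+\partial I_{S_v}(\bx^*)$.
\end{assumption}

These are the assumptions made on the problem in \cite{dagp}. The next one describes standard push-pull weights.

\begin{assumption}\label{as:w}
The graph is strongly connected, $\bI-\bW$ is row stochastic and $\bI-\bQ$ is column stochastic. Both have positive diagonals, and their off-diagonal entries are positive exactly where $a_{vu}=1$.
\end{assumption}

Under Assumption~\ref{as:w}, there are positive probability vectors $\bphi,\bpi$ such that $(\bI-\bW)^k\to\bone\bphi^T$ and $(\bI-\bQ)^k\to\bpi\bone^T$ geometrically. Put $c=\bphi^T\bpi>0$. The weights are \emph{balanced} if both matrices are doubly stochastic. We also have
\begin{equation}\label{eq:ker}
\ker(\bQ\bW)=\spn\{\bone\}.
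\end{equation}
Indeed, if $\bW\bx$ is a multiple of $\bpi$, then $\bphi^T\bW\bx=0$ forces it to vanish. Property \eqref{eq:ker} also follows from the kernel condition of \cite{dagp}, namely $\ker\bQ=\ker\bW^T$ and $\ker\bW=\spn\{\bone\}$, because then $\bQ\bW\bx=0$ implies $\bW^T\bW\bx=0$.

\begin{definition}[Aggregate lower bound]\label{def:alb}
DAGP satisfies the \emph{aggregate lower bound} if there are $\eta,C_0>0$ such that all sequences obeying \eqref{eq:dg}, \eqref{eq:dh} and $\bone^T\bH_0=0$ satisfy, for all large $N$,
\[
\sum_{n=0}^{N-1}\Big(-\ip{\bX_{n+1}}{\bE_n+\mu\bG_n}-\frac{\mu L}2\|\Delta\bX_n\|^2-\eta\|\bPi\bX_{n+1}\|^2\Big)\ge-C_0\big(\|\bPsi_0\|^2+\|\bX_1\|^2\big).
\]
\end{definition}

Up to a rescaling of $\eta$, the left side is the quantity $A_N$ of \cite[Appendix B]{dagp}. The spectral Assumption 5 of that paper is used only to obtain this inequality, so we work with the inequality directly.

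\begin{definition}[Reciprocity]
The triple $(\bW,\bQ,\alpha)$ is \emph{reciprocal} if the matrix
\[
\bGam=(\alpha\bI+\bQ)^{-1}\bQ\bW
\]
is symmetric and positive semidefinite.
\end{definition}

\subsubsection{Main Results}
Let $\cT$ be the iteration map of a method, so that $\bPsi_{n+1}=\cT\bPsi_n$. We establish three guarantees. Each is required to hold for every problem satisfying Assumptions~\ref{as:f} and \ref{as:opt}, in every dimension and from every admissible initial state. Here $d=\|\bPsi_0\|+\|\bx^*\|+\|\bG^*\|$, and $C$ depends only on $\bW$, $\bQ$, $L$ and the parameters of the method.
\begin{itemize}
\item[(a)] \emph{Averages.} The iterates are bounded, and $\err(\bar\bX_N)\le Cd(1+d)/N$ for all $N\ge1$.
\item[(b)] \emph{Iterates.} All $\bx^v_n$ converge to the same solution of \eqref{eq:prob}, and
\[
\err(\bX_N)=o(1/\sqrt N),\qquad \err\Big(\frac1N\sum_{n=N+1}^{2N}\bX_n\Big)=o(1/N).
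\]
\item[(c)] \emph{Anchored last iterate.} Let $\bPhi_0=\bPsi_1$ and $\bPhi_{n+1}=\frac1{n+2}\bPhi_0+\frac{n+1}{n+2}\cT\bPhi_n$, which needs no extra communication. The projected point $\bX$ computed in evaluating $\cT\bPhi_N$ satisfies $\err(\bX)\le Cd(1+d)/N$.
\end{itemize}
In the terms of \cite{dagp}, guarantee (a) improves the objective error from $O(1/\sqrt N)$ to $O(1/N)$, and the squared consensus and feasibility errors from $O(1/N)$ to $O(1/N^2)$.

\begin{theorem}\label{thm:rate}
If \eqref{eq:ker} and the aggregate lower bound hold, then DAGP satisfies \textup{(a)} and \textup{(c)}. If, in addition, $(1-\alpha)\bI-\bQ$ has spectral radius less than one, then it satisfies \textup{(b)}.
\end{theorem}

The next theorem shows that the hypothesis cannot simply be dropped.

\begin{theorem}\label{thm:div}
Let Assumption~\ref{as:w} hold, and suppose that $(\bW,\bQ,\alpha)$ is not reciprocal. For every $\mu,\rho>0$ there are planes $S_1,\dots,S_M$ through the origin of $\bbR^3$ such that DAGP, with $f_v=0$ and $\bG_0=\bH_0=0$, satisfies
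\[
\limsup_{N\to\infty}\|\bPi\bar\bX_N\|^{1/N}>1
\]
for every $\bX_0$ outside a proper linear subspace.
\end{theorem}

For balanced weights, this is the only obstruction once the steps are small.

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{as:w} hold with balanced weights, and put $\theta=1-\|\bI-\bW-\bJ\|_2^2>0$. Let
\[
0<\alpha\le\min_v(1-q_{vv}),\qquad 0<\rho\le\frac{\alpha^2\theta}{40},\qquad 0<\mu\le\frac\theta{20L}.
\]
The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $(\bW,\bQ,\alpha)$ is reciprocal;
\item[\textup{(ii)}] the aggregate lower bound holds;
\item[\textup{(iii)}] DAGP satisfies \textup{(a)}, \textup{(b)} and \textup{(c)};
\item[\textup{(iv)}] every run of DAGP on a problem satisfying Assumptions~\ref{as:f} and \ref{as:opt} is bounded.
\end{itemize}
\end{theorem}

Finally, I-DAGP needs none of these conditions. Define a mixing time and a measure of imbalance by
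\begin{gather*}
\tau=\max\Big\{\sum_{k\ge0}\|(\bI-\bW)^k-\bone\bphi^T\|_2,\ \sum_{k\ge0}\|(\bI-\bQ)^k-\bpi\bone^T\|_2\Big\},\\
\omega=\nu^2\max\{M,1/c\},\qquad\text{where }\nu=\max\{\|\bphi\|,\|\bpi\|\}.
\end{gather*}
Both are at least one, and $\omega=1$ for balanced weights.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{as:w}, I-DAGP satisfies \textup{(a)}, \textup{(b)} and \textup{(c)} whenever
\[
0<\mu\le\frac1L,\qquad 0<\kappa\le\frac1{4\tau},\qquad 0<\gamma\le\frac1{100\,\omega\tau}.
\]
\end{theorem}

Upper bounds on $\tau$ and $\omega$ suffice to choose the parameters. The method does not compute or estimate $\bphi$ or $\bpi$.

\section{Examples}\label{sec:ex}

\subsection{Laplacian Weights}
The weights used in \cite{dagp} are $\bW=\bL^{\rm in}/(2d^{\rm in}_{\max})$ and $\bQ=\bL^{\rm out}/(2d^{\rm out}_{\max})$, where the denominators contain the largest degrees. Suppose that they satisfy $\ker\bQ=\ker\bW^T$. We claim that they are reciprocal if and only if the graph is undirected.

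The vector $\bpi$ lies in the kernel of $\bL^{\rm out}+(\bL^{\rm in})^T$, which is the Laplacian of a connected undirected multigraph. Hence $\bpi=\bone/M$, so $\bD^{\rm in}=\bD^{\rm out}$ and $\bW=\bQ$. On $\bone^\perp$, split $\bQ^{-1}$ into its symmetric part $\bB_s\succ0$ and its skew part $\bB_a$. The skew part of $\bGam^{-1}=\alpha\bQ^{-2}+\bQ^{-1}$ is
\[
\alpha(\bB_s\bB_a+\bB_a\bB_s)+\bB_a ,
\]
and its inner product with $\bB_a$ is at least $\|\bB_a\|^2$. Thus $\bGam$ is symmetric only if $\bQ$ is. The converse is immediate.

In particular, on the directed triangle there is, for every choice of parameters, a problem that meets Assumptions 1--4 of \cite{dagp} and violates the conclusion of its Theorem 2. On this graph the spectral hypotheses of \cite{dagp,dagp2} must therefore either fail or be insufficient. This is compatible with the experiments in \cite{dagp}, since the divergent problem depends on the parameters.

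\subsection{Directed Cycles}
On the cycle $1\to2\to\dots\to M\to1$ with $M\ge5$, no weights satisfying Assumption~\ref{as:w} are reciprocal for any $\alpha>0$. Indeed, $\bGam$ is congruent to $\bQ\bW(\alpha\bI+\bQ)^T$. The $(3,1)$ entry of this matrix is $q_{32}w_{21}(\alpha+q_{11})>0$, while its $(1,3)$ entry is zero. A result covering all graphs, such as Theorem~\ref{thm:all}, therefore requires a change in the algorithm.

\subsection{Optimality of the Rate}
The standard chain construction (see, e.g., \cite{ws}) shows that the order $1/N$ in (a) and (c) cannot be improved. Let $m=N+1$ and $f_v=0$, and let $x_0$ stand for the constant $m^{-1/2}$. Define $S_1$ by the equations $x_i=x_{i-1}$ for odd $i\in\{1,\dots,m\}$, define $S_2$ by the same equations for even $i$, and let the other sets be $\bbR^m$. Then $\|\bx^*\|=1$, and we may take $\bG^*=0$.

Consider any method that starts at zero, forms linear combinations, and projects once per node and iteration. Each iteration reaches at most one new coordinate. After $N$ iterations, the row mean $\bar\bx$ of an output $\bX$ with $\bx^v\in S_v$ has $\bar x_m=0$. With $\bar x_0=m^{-1/2}$, this gives
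\[
\err(\bX)^2\ge\dist^2(\bar\bx,S_1)+\dist^2(\bar\bx,S_2)\ge\frac12\sum_{i=1}^m(\bar x_i-\bar x_{i-1})^2\ge\frac1{2(N+1)^2}.
\]
The little-$o$ statements in (b) concern a fixed problem, so they do not conflict with this bound.

\section{Conclusion}
The inequality behind the original analysis of DAGP already implies the optimal rate $O(1/N)$. With stochastic weights it can hold only under reciprocity, and for balanced weights and small steps the two are equivalent. I-DAGP attains the same rate on every strongly connected directed graph. We have not made the dependence of $C$ on the network explicit, and we do not determine which unbalanced reciprocal weights make unmodified DAGP converge.

\appendix

\section*{Appendix A: Proof of Theorem 1}
We prove a lemma that covers both algorithms. Throughout the appendices, $C$ may change from line to line, but it does not depend on $N$, $m$, the initial state, or the problem beyond $L$.

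Let $\cU$ be the space of matrices with $m$ columns, each lying in a fixed finite-dimensional space. Consider the linear system
\begin{equation}\label{eq:lin}
\begin{gathered}
\bPsi_{n+1}=\cA\bPsi_n+\cB\bX_{n+1}\in\cU,\qquad \bY_n=\cY\bPsi_n,\\
\mu\bD_n=\cZ\bPsi_n-\bX_{n+1},\qquad \bK_n=\cK\bPsi_n+\cK'\bX_{n+1},
\end{gathered}
\end{equation}
whose coefficients are fixed matrices acting on the left. A \emph{free trajectory} is a solution with $\bPsi_0\in\cU$ and arbitrary inputs $\bX_1,\bX_2,\ldots\in\bbR^{M\times m}$. The associated method selects
\[
\bX_{n+1}=P_S\big(\cZ\bPsi_n-\mu\nabla F(\bY_n)\big).
\]
Equivalently, row $v$ of $\bD_n-\nabla F(\bY_n)$ lies in $\partial I_{S_v}(\bx^v_{n+1})$. Put
\[
\sigma_n=\sigma(\bPsi_n,\bX_{n+1})=-\mu\ip{\bD_n}{\bX_{n+1}}-\frac{\mu L}2\|\bX_{n+1}-\bY_n\|^2-\|\bK_n\|^2 .
\]

\begin{lemma}\label{lem:gen}
The method satisfies \textup{(a)} and \textup{(c)} if the following conditions hold.
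\begin{itemize}
\item[\textup{(H1)}] If $\bone^T\bG=0$ and $\bx\in\bbR^m$, there is a constant free trajectory with $\bX=\bY=\bone\bx^T$, $\bD=\bG$ and $\|\bPsi\|\le C(\|\bx\|+\|\bG\|)$.
\item[\textup{(H2)}] Every constant free trajectory has $\bPi\bX=0$, $\bY=\bX$ and $\bone^T\bD=0$.
\item[\textup{(H3)}] A free trajectory with $\bX_{n+1}=\bY_n=\bD_n=0$ for all $n\ge0$ has $\bPsi_0=0$.
\item[\textup{(H4)}] Every free trajectory has $\sum_{n<N}\sigma_n\ge-C(\|\bPsi_0\|^2+\|\bX_1\|^2)$ for all large $N$.
\end{itemize}
It also satisfies \textup{(b)} if, in addition, the following holds.
\begin{itemize}
\item[\textup{(H5)}] On a free trajectory, if $\bX_{n+1}-\bY_n$ and $\bK_n$ are square summable, then so is $\Delta\bPsi_n$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a norm.} Since $\sigma(\bPsi,0)\le0$, appending zero inputs shows that (H4) holds for all $N\ge1$. Let $\cU_1=\{\cA\bPsi+\cB\bX:\bPsi\in\cU,\ \bX\in\bbR^{M\times m}\}$. For $\bPsi\in\cU_1$, let $V_N(\bPsi)$ be the supremum of $-\sum_{n<N}\sigma_n$ over free trajectories starting at $\bPsi$.

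Appending a zero input gives $0=V_0\le V_1\le\cdots$. Prepending a step that leads to $\bPsi$ and using (H4) gives $\sup_NV_N(\bPsi)<\infty$. A finite partial supremum of a quadratic form is a quadratic form. Therefore $V=\lim_NV_N$ is a positive semidefinite quadratic form on $\cU_1$. From $V_{N+1}(\bPsi)\ge-\sigma(\bPsi,\bX)+V_N(\cA\bPsi+\cB\bX)$ we obtain
\begin{equation}\label{eq:diss}
V(\cA\bPsi+\cB\bX)\le V(\bPsi)+\sigma(\bPsi,\bX).
\end{equation}

Suppose that $V(\bPsi)=0$. Taking $\bX=0$ in \eqref{eq:diss} gives $\cY\bPsi=0$, $\cK\bPsi=0$ and $V(\cA\bPsi)=0$. Taking $\bX=t\cZ\bPsi$ then gives $0\le-t\|\cZ\bPsi\|^2+O(t^2)$, so $\cZ\bPsi=0$. The same argument applies to every $\cA^n\bPsi$, and (H3) yields $\bPsi=0$.

Thus $\sqrt V$ is a Hilbert norm on $\cU_1$. It is equivalent to $\|\cdot\|$ with constants independent of $m$, because $V$ is the sum over columns of the form obtained for $m=1$.

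\emph{Step 2: nonexpansiveness.} The difference of two runs of the method, marked by tildes, is a free trajectory. Let $\bU$ be the difference of their gradients at step $n$. Monotonicity of normal cones and cocoercivity of $\nabla F$ give
\[
\ip{\tilde\bD_n}{\tilde\bX_{n+1}}\ge\ip{\bU}{\tilde\bX_{n+1}}\ge\tfrac1L\|\bU\|^2+\ip\bU{\tilde\bX_{n+1}-\tilde\bY_n}\ge-\tfrac L4\|\tilde\bX_{n+1}-\tilde\bY_n\|^2 .
\]
Consequently,
\begin{equation}\label{eq:inc}
\sigma(\tilde\bPsi_n,\tilde\bX_{n+1})\le-\tfrac{\mu L}4\|\tilde\bX_{n+1}-\tilde\bY_n\|^2-\|\tilde\bK_n\|^2 .
\end{equation}
By \eqref{eq:diss}, $\cT$ is nonexpansive on $(\cU_1,\sqrt V)$.

By (H1), every optimal pair gives a fixed point of $\cT$. By (H2), every fixed point gives an optimal pair, with $\bG^*=\bD$. Fix any fixed point $\bPsi^*$ with its pair, and put $\bX^*=\bone\bx^{*T}$ and $d_0=\|\bPsi_0-\bPsi^*\|$. All quantities computed in one iteration are $C$-Lipschitz functions of the state, and $\bPsi_1,\bPsi^*\in\cU_1$. Hence
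\begin{equation}\label{eq:bdd}
\|\bPsi_n-\bPsi^*\|+\|\bX_{n+1}-\bX^*\|\le Cd_0\qquad(n\ge0).
\end{equation}

\emph{Step 3: two error bounds.} By (H2), the linear map $(\bPsi,\bX)\mapsto(\bPi\bX,\bX-\bY,\bJ\bD)$ vanishes on the kernel of $(\bPsi,\bX)\mapsto\cA\bPsi+\cB\bX-\bPsi$. Both maps act column by column, so
\begin{equation}\label{eq:res}
\|\bPi\bX\|+\|\bX-\bY\|+\|\bJ\bD\|\le C\|\cA\bPsi+\cB\bX-\bPsi\|
\end{equation}
for all $\bPsi\in\cU$ and all $\bX$.

Next, define
\[
\cL(\bX)=F(\bX)-f^*-\ip{\bG^*}{\bX-\bX^*}=F(\bX)-f^*-\ip{\bG^*}{\bPi\bX}.
\]
This function is convex, and it is nonnegative when $\bx^v\in S_v$ for all $v$. For such $\bX$,
\begin{equation}\label{eq:err}
\err(\bX)\le\cL(\bX)+(1+\|\bG^*\|)\|\bPi\bX\| .
\end{equation}
Smoothness and convexity give $F(\bX)-f^*\le\ip{\nabla F(\bY)}{\bX-\bX^*}+\frac L2\|\bX-\bY\|^2$. In a step of the method, the normal cone inclusion allows us to replace $\nabla F(\bY)$ by $\bD$. Thus
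\begin{equation}\label{eq:gap}
\cL(\bX_{n+1})\le\ip{\bD_n-\bG^*}{\bX_{n+1}-\bX^*}+\tfrac L2\|\bX_{n+1}-\bY_n\|^2 .
\end{equation}

\emph{Step 4: proof of} (a). The right side of \eqref{eq:gap} is at most $-\mu^{-1}\sigma(\bPsi_n-\bPsi^*,\bX_{n+1}-\bX^*)$. By (H4), \eqref{eq:bdd} and Jensen's inequality, $\cL(\bar\bX_N)\le Cd_0^2/N$.

Apply \eqref{eq:res} to the average of the pairs $(\bPsi_n,\bX_{n+1})$ over $0\le n<N$. Its right side telescopes, and
\[
\|\bPi\bar\bX_N\|\le C\|\bPsi_N-\bPsi_0\|/N\le Cd_0/N .
\]
Now \eqref{eq:err} gives
\begin{equation}\label{eq:erg}
\err(\bar\bX_N)\le Cd_0(1+d_0+\|\bG^*\|)/N .
\end{equation}
For the fixed point supplied by (H1), $d_0\le Cd$. This proves (a).

\emph{Step 5: proof of} (c). Let $\bX,\bY,\bD$ be computed by the method from a state $\bPsi\in\cU$. We have
\[
\ip{\bD-\bG^*}{\bX-\bX^*}=\ip{\bD-\bG^*}{\bPi\bX}+\ip{\bJ\bD}{\bX-\bX^*}.
\]
The norms of $\bD-\bG^*$, $\bX-\bX^*$ and $\bX-\bY$ are at most $C\|\bPsi-\bPsi^*\|$. Hence \eqref{eq:res}--\eqref{eq:gap} imply
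\begin{equation}\label{eq:last}
\err(\bX)\le C\big(1+\|\bPsi-\bPsi^*\|+\|\bG^*\|\big)\|\cT\bPsi-\bPsi\| .
\end{equation}
Lieder's theorem \cite{lieder} states that, for a nonexpansive map of a Hilbert space with a fixed point $\bPsi^*$, the iteration in (c) satisfies $\|\cT\bPhi_N-\bPhi_N\|\le2\|\bPhi_0-\bPsi^*\|/(N+1)$ in the norm of that space. We apply it in $(\cU_1,\sqrt V)$. By induction, $V(\bPhi_N-\bPsi^*)\le V(\bPhi_0-\bPsi^*)$. Now \eqref{eq:last} proves (c).

\emph{Step 6: proof of} (b). Apply \eqref{eq:inc}, (H4) and (H5) to the trajectory $\bPsi_n-\bPsi^*$. They give $\sum_n\|\Delta\bPsi_n\|^2<\infty$. For $n\ge1$, the sequence $V(\Delta\bPsi_n)$ is nonincreasing by Step 2. Being summable, it is $o(1/n)$, and \eqref{eq:last} gives $\err(\bX_N)=o(1/\sqrt N)$.

The bounded sequence $\bPsi_n$ has a cluster point $\bPsi^\infty$, which is a fixed point by continuity of $\cT$. Then $V(\bPsi_n-\bPsi^\infty)$ is nonincreasing and tends to zero along a subsequence, so $\bPsi_n\to\bPsi^\infty$. Hence all $\bx^v_n$ tend to the solution associated with $\bPsi^\infty$. Finally, apply \eqref{eq:erg} with initial state $\bPsi_N$ and fixed point $\bPsi^\infty$. Since $\|\bPsi_N-\bPsi^\infty\|\to0$, the tail average has error $o(1/N)$.
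\end{proof}

We now verify the conditions for DAGP. Take $\cU=\{(\bX,\bG,\bH):\bone^T\bH=0\}$ and
\[
\bY_n=\bX_n,\qquad \mu\bD_n=\bE_n+\mu\bG_n,\qquad \bK_n=\sqrt\eta\,\bPi\bX_{n+1}.
\]
Then (H4) is the aggregate lower bound, and the state $(\bone\bx^T,\bG,\bG)$ gives (H1).

Write $\bdel_n=\bH_n-\bG_n$. On a constant trajectory, $\bQ\bdel=0$ and $\alpha\bdel=\frac\rho\mu\bW\bX$. By \eqref{eq:ker}, $\bPi\bX=0$. Therefore $\bE=\bdel=0$ and $\bone^T\bD=\bone^T\bH=0$, which proves (H2). In (H3) we have $\bX_n=\bG_n=0$ for all $n$, and \eqref{eq:dg} gives $\bH_n=0$.

For (H5), the sequence $\bE_n=-\Delta\bX_n-\bW\bPi\bX_n$ is square summable, and
\begin{equation}\label{eq:delta}
\bdel_{n+1}=\big((1-\alpha)\bI-\bQ\big)\bdel_n-\tfrac\rho\mu\bE_n .
\end{equation}
Under the spectral radius condition, $\bdel_n$ is square summable. So are $\Delta\bG_n$ and $\Delta\bH_n$. \qed

\medskip
In the remaining appendices, we absorb the factor $\mu$ into $\bG,\bH,\bP,\bdel$ and $\bD$. Thus $\mu$ disappears from all linear updates, and
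\[
\sigma_n=-\ip{\bD_n}{\bX_{n+1}}-\tfrac{\mu L}2\|\bX_{n+1}-\bY_n\|^2-\|\bK_n\|^2 .
\]

\section*{Appendix B: Proof of Theorem 2}

\emph{Choice of the planes.} We first find $\bB=[\bb_1\ \bb_2]\in\bbR^{M\times2}$ such that $\bB^T\bGam\bB$ has an eigenvalue $\lambda\notin[0,\infty)$. If $\bb^T\bGam\bb<0$ for some $\bb$, take $\bB=[\bb\ 0]$.

Otherwise $\bGam$ is not symmetric. Choose a two-dimensional subspace on which its skew form is nonzero, and a basis that diagonalizes its symmetric form there. Then
\[
\bB^T\bGam\bB=\begin{pmatrix}s_1&k\\-k&s_2\end{pmatrix},\qquad s_1,s_2\ge0,\quad k\ne0 .
\]
Replacing $(\bb_1,\bb_2)$ by $(t\bb_1,\bb_2/t)$ for a suitable $t>0$, we can arrange $|s_1-s_2|<2|k|$. The eigenvalues are then nonreal.

For a small $\epsilon>0$, let
\[
S_v=\{\bx\in\bbR^3:\ x_3=\epsilon(B_{v1}x_1+B_{v2}x_2)\}.
\]
With $f_v=0$, the pair $(0,0)$ is optimal and DAGP is a linear iteration. The matrices $\bX_0$ for which $\limsup\|\bPi\bar\bX_N\|^{1/N}\le1$ form a linear subspace, so it suffices to find one $\bX_0$ outside it. Let $\bm\ell\ne0$ satisfy $\bm\ell^T\bB^T\bGam\bB=\lambda\bm\ell^T$, choose $\ba\in\bbR^2$ with $\bm\ell^T\ba\ne0$, and set
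\[
\bX_0=[\,a_1\bone\ \ a_2\bone\ \ \epsilon\bB\ba\,].
\]

\emph{Transforms.} Write $\hat\bU(s)=\sum_{n\ge0}\bU_n(1+s)^{-n-1}$. For the sequences of the iteration, this converges for large $|s|$ and extends to a rational function. The transform of $\Delta\bU_n$ is $s\hat\bU-\bU_0$. From \eqref{eq:dg} and \eqref{eq:delta},
\[
\hat\bE=\bX_0-(s\bI+\bW)\hat\bX,\qquad \hat\bdel=-\rho((s+\alpha)\bI+\bQ)^{-1}\hat\bE,\qquad s\hat\bG=\rho\hat\bE+\alpha\hat\bdel .
\]
Since $\bD_n=\bE_n+\bG_n$, we obtain $\hat\bD=\bF\bX_0-\bK\hat\bX$, where
\[
\bF(s)=\bI+\frac\rho s((s+\alpha)\bI+\bQ)^{-1}(s\bI+\bQ),\qquad \bK(s)=\bF(s)(s\bI+\bW).
\]
With $s'=s(s+\alpha+\rho)/(s+\rho)$, the inverse of $\bF$ is
\[
\bF^{-1}=\frac{s'(s'\bI+\bQ)^{-1}((s+\alpha)\bI+\bQ)}{s+\alpha+\rho}.
\]
As $s\to0$, we have $s(s\bI+\bW)^{-1}\to\bone\bphi^T$ and $s(s\bI+\bQ)^{-1}\to\bpi\bone^T$. Hence
\begin{equation}\label{eq:lim}
s\bF=O(1),\qquad s\bK\to\rho\bGam,\qquad s\bK^{-1}\to\frac{\alpha c}{\alpha+\rho}\bone\bone^T .
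\end{equation}

Let $\hat\bx_j,\hat\bd_j$ be the columns of $\hat\bX,\hat\bD$, and put $\bB_j=\operatorname{diag}(\bb_j)$. Row $v$ of $\bX_n$ lies in $S_v$, including for $n=0$, and row $v$ of $\bD_n$ is orthogonal to $S_v$. Thus
\[
\hat\bx_3=\epsilon(\bB_1\hat\bx_1+\bB_2\hat\bx_2),\qquad \hat\bd_j=-\epsilon\bB_j\hat\bd_3\quad(j=1,2).
\]
Since $\bF\bone=\bK\bone/s$, the second relation gives $\hat\bx_j=a_j\bone/s+\epsilon\bK^{-1}\bB_j\hat\bd_3$. Also $\hat\bd_3=\epsilon\bF\bB\ba-\bK\hat\bx_3$. With $\bC=\sum_{j=1}^2\bB_j\bK^{-1}\bB_j$, substitution yields
\begin{equation}\label{eq:x3}
(\bI+\epsilon^2\bC\bK)\hat\bx_3=\frac\epsilon s\bB\ba+\epsilon^3\bC\bF\bB\ba .
\end{equation}

\emph{An unstable pole.} Put $s=\epsilon\zeta$ and $\beta=\rho\alpha c/(\alpha+\rho)>0$. As $\epsilon\to0$, by \eqref{eq:lim}, the matrix on the left of \eqref{eq:x3} tends to $\bI+\beta\zeta^{-2}\bB\bB^T\bGam$, and the right side tends to $\zeta^{-1}\bB\ba$. Both limits are uniform on compact sets of $\zeta\ne0$.

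Since $\lambda\notin[0,\infty)$, the equation $\zeta^2=-\beta\lambda$ has a root $\zeta_0$ with positive real part. Choose a small circle around $\zeta_0$, in the open right half-plane, on which the limit matrix is invertible. The vector $\bq^T=\bm\ell^T\bB^T\bGam$ satisfies $\bq^T\bB=\lambda\bm\ell^T$, and hence $\bq^T\bB\bB^T\bGam=\lambda\bq^T$. Uniformly on the circle,
\[
\bq^T\hat\bx_3(\epsilon\zeta)\longrightarrow\frac{\lambda\zeta\,\bm\ell^T\ba}{\zeta^2+\beta\lambda}.
\]
The limit has a nonzero contour integral. For small $\epsilon$, the rational function $\bq^T\hat\bx_3$ therefore has a pole with $\operatorname{Re}s>0$, and so with $|1+s|>1$.

Let $\xi_n$ be the third entry of $\bq^T\bX_n$. Because of this pole, $\limsup|\xi_n|^{1/n}>1$. Since $\bq^T\bone=0$ and $\bX_n=n\bar\bX_n-(n-1)\bar\bX_{n-1}$, it follows that $\limsup\|\bPi\bar\bX_N\|^{1/N}>1$. \qed

\section*{Appendix C: Proof of Theorem 3}
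The matrix $(\bI-\bW)^T(\bI-\bW)$ is stochastic, irreducible and positive semidefinite, so $\theta>0$. The matrix $\bA_\alpha=(1-\alpha)\bI-\bQ$ is nonnegative with row and column sums $1-\alpha$, so $\|\bA_\alpha\|_2\le1-\alpha$. Theorem~\ref{thm:rate} therefore gives (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(iv) is immediate, and Theorem~\ref{thm:div} gives (iv)$\Rightarrow$(i). It remains to prove (i)$\Rightarrow$(ii).

Here and in Appendix D, unmarked sums run over $0\le n<N$, and
\[
|\bU|=\Big(\sum_{n=0}^{N-1}\|\bU_n\|^2\Big)^{1/2},\qquad |\bU|_+=\Big(\sum_{n=0}^{N}\|\bU_n\|^2\Big)^{1/2},\qquad \psi=\|\bPsi_0\| .
\]
Fix a free trajectory, and put $\xi=|\bE|$ and $\chi=|\bPi\bX|_+$. The symbol $\cR$ denotes a remainder of size at most $C\psi(\psi+\xi+\chi)$. By \eqref{eq:delta} and Young's convolution inequality,
\begin{equation}\label{eq:dbound}
|\bdel|_+\le\frac\rho\alpha\xi+C\psi .
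\end{equation}

We have $-2\ip{\bE_n}{\bX_{n+1}}=\|\bX_{n+1}\|^2-\|(\bI-\bW)\bX_n\|^2+\|\bE_n\|^2$ and $\|(\bI-\bW)\bX\|^2\le\|\bX\|^2-\theta\|\bPi\bX\|^2$. Summing gives
\begin{equation}\label{eq:c0}
-\sum\ip{\bE_n}{\bX_{n+1}}\ge\tfrac12\xi^2+\tfrac\theta2\chi^2-\cR .
\end{equation}

Let $\bB=\alpha(\alpha\bI+\bQ)^{-1}=\alpha\sum_{k\ge0}\bA_\alpha^k$ and $\bT=\bI-\bB$. The matrix $\bB$ is doubly stochastic, and $\bGam=\bT\bW$. Hence $\bT=\bPi\bT\bPi$, $\bGam=\bPi\bGam\bPi$, $\|\bT\|_2\le2$ and $\|\bGam\|_2\le4$. Define
\[
\bLam_n=\bG_n+\bB\bdel_n+\rho\bT\bX_n .
\]
Then $\bone^T\bLam_n=\bone^T\bH_n=0$. From $\Delta\bG_n=\rho\bE_n+\alpha\bdel_n$ and $\bB\Delta\bdel_n=-\alpha\bdel_n-\rho\bB\bE_n$, we get
\[
\Delta\bLam_n=\rho\bT(\bE_n+\Delta\bX_n)=-\rho\bGam\bX_n .
\]
Consequently,
\[
-\bG_n=-\bLam_{n+1}+\rho(\bT-\bGam)\bX_n+\bB\bdel_n .
\]
We pair the three terms with $\bX_{n+1}$ in turn.

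\emph{First term.} By reciprocity and \eqref{eq:ker}, the pseudoinverse $\bGam^+$ is symmetric positive semidefinite, and $\bGam^+\bGam=\bPi$. The numbers $\lambda_n=\ip{\bLam_n}{\bGam^+\bLam_n}\ge0$ thus satisfy
\[
-\ip{\bLam_{n+1}}{\bX_{n+1}}=\frac{\lambda_{n+2}-\lambda_{n+1}}{2\rho}-\frac\rho2\ip{\bX_{n+1}}{\bGam\bX_{n+1}} .
\]
As $\lambda_1\le C\psi^2$, the sum is at least $-2\rho\chi^2-\cR$.

\emph{Second term.} Its sum is at least $-6\rho\chi^2$.

\emph{Third term.} Write $\ip{\bB\bdel_n}{\bX_{n+1}}=\ip{\bB\bdel_n}{\bPi\bX_{n+1}}+\ip{\bJ\bdel_n}{\bJ\bX_{n+1}}$. The matrix $\bXi_n=\bJ(\rho\bX_n-\bdel_n)$ satisfies $\Delta\bXi_n=\alpha\bJ\bdel_n$, because $\bJ\bE_n=-\bJ\Delta\bX_n$. Therefore
\[
\ip{\bJ\bdel_n}{\bJ\bX_{n+1}}=\frac1{\alpha\rho}\ip{\Delta\bXi_n}{\bXi_{n+1}}+\frac1\rho\ip{\bJ\bdel_n}{\bJ\bdel_{n+1}} .
\]
We have $\sum\ip{\Delta\bXi_n}{\bXi_{n+1}}\ge-\frac12\|\bXi_0\|^2$. By \eqref{eq:dbound}, the third term sums to at least $-\frac\rho\alpha\xi\chi-\frac\rho{\alpha^2}\xi^2-\cR$.

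Finally, $|\Delta\bX|\le\xi+2\chi$ and $\frac\rho\alpha\xi\chi\le\frac\rho{2\alpha^2}\xi^2+\frac\rho2\chi^2$. Adding the three estimates to \eqref{eq:c0} gives
\begin{align*}
-\sum\ip{\bE_n+\bG_n}{\bX_{n+1}}-\frac{\mu L}2|\Delta\bX|^2
&\ge\Big(\frac12-\frac{3\rho}{2\alpha^2}-\mu L\Big)\xi^2+\Big(\frac\theta2-\frac{17\rho}2-4\mu L\Big)\chi^2-\cR\\
&\ge\frac25\xi^2+\frac\theta{12}\chi^2-\cR\ \ge\ \frac\theta{20}\chi^2-C\psi^2 .
\end{align*}
This is the aggregate lower bound with $\eta=\theta/20$. \qed

\section*{Appendix D: Proof of Theorem 4}
We begin with an estimate for one averaging loop with integral action. Let $\bPi_W=\bI-\bone\bphi^T$ and $\bPi_Q=\bI-\bpi\bone^T$.

\begin{lemma}\label{lem:loop}
Let $(\bB,\bPi_\circ)$ be $(\bI-\bW,\bPi_W)$ or $(\bI-\bQ,\bPi_Q)$, and let $0<\kappa\le1/(4\tau)$. Suppose that the columns of $\bZ_n,\bV_n$ lie in the range of $\bPi_\circ$, and that
\[
\bZ_{n+1}=\bB\bZ_n+\bPi_\circ\bU_n+\kappa\bV_n,\qquad \Delta\bV_n=\Delta\bZ_n-\kappa\bV_n .
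\]
Then, with $\psi'=\|\bZ_0\|+\|\bV_0\|$,
\[
|\bZ|_+\le2\tau|\bU|+C\psi',\qquad |\bV|_+\le4\tau|\bU|+C\psi' .
\]
\end{lemma}

\begin{proof}
We have $\bZ_{n+1}-\bV_{n+1}=(1-\kappa)(\bZ_n-\bV_n)+\kappa\bZ_n$. Young's inequality gives $|\bZ-\bV|_+\le|\bZ|_++C\psi'$, so $|\bV|_+\le2|\bZ|_++C\psi'$. Since $\sum_{k\ge0}\|\bB^k\bPi_\circ\|_2\le\tau$, it also gives
\[
|\bZ|_+\le\tau\big(\|\bZ_0\|+|\bU|+\kappa|\bV|\big)\le\tau|\bU|+\tfrac12|\bZ|_++C\psi' .
\]
Both claims follow.
\end{proof}

\subsection*{The linear system}
In this appendix, put $\bE_n=\bY_n-\bX_{n+1}$ and $\bTh_n=\bG_n-\bH_n$. Then $\bD_n=\bG_n+\bE_n$, and \eqref{eq:ig}--\eqref{eq:ir} read
\begin{equation}\label{eq:sys}
\begin{gathered}
\Delta\bG_n=2\kappa\bE_n,\qquad \Delta\bP_n=-\bQ\bP_n+2\kappa\bE_n+\kappa\bTh_n,\qquad \Delta\bH_n=\bQ\bP_n,\\
\Delta\bY_n=-\bW\bY_n-\gamma\Delta\bP_n-\kappa\bR_n,\qquad \Delta\bR_n=\bW\bY_n .
\end{gathered}
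\end{equation}
In particular, $\Delta\bTh_n=\Delta\bP_n-\kappa\bTh_n$. The space $\cU$ defined by
\[
\bone^T\bH=0,\qquad \bphi^T\bR=0,\qquad \bphi^T(\bY+\gamma\bP)=0
\]
is invariant. The initialization satisfies the first two relations. Adding a fixed matrix $\bpi\bb^T$ to every $\bP_n$ changes no other variable, with or without anchoring. Since $c>0$, we may therefore assume the third relation too, at the cost of a constant factor in $\|\bPsi_0\|$.

We apply Lemma~\ref{lem:gen} with $\bK_n=\sqrt\eta\,\bone^T\bG_n$ and $\eta=\gamma\nu^2/(20\omega)$. Fix a free trajectory and define the row vectors
\[
\ba_n=\bone^T\bG_n=\bone^T\bTh_n,\qquad \bb_n=\bone^T\bP_n,\qquad \be_n=\bone^T\bE_n,\qquad \bt_n=\ba_n+\be_n=\bone^T\bD_n .
\]
Put $\xi=|\bE|$ and $\chi=\nu|\ba|$, and use $\psi$ and $\cR$ as in Appendix C. We shall use $\nu\sqrt M\le\omega$, $cM\le\omega$ and $c/\nu^2\ge1/\omega$.

\subsection*{Bounds on the two loops}
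Let $\bZ_n=\bPi_Q\bP_n$. Lemma~\ref{lem:loop} applies with $\bV_n=\bPi_Q\bTh_n$ and $\bU_n=2\kappa\bE_n$, and it gives
\begin{equation}\label{eq:Z}
|\bZ|_+\le\xi+C\psi,\qquad |\bPi_Q\bTh|_+\le2\xi+C\psi .
\end{equation}
Since $\bTh_n=\bpi\ba_n+\bPi_Q\bTh_n$ and $\Delta\ba_n=2\kappa\be_n$,
\begin{equation}\label{eq:Th}
|\bTh|\le\chi+2\xi+C\psi,\qquad |\Delta\bTh|\le(2\kappa\nu\sqrt M+4)\xi+C\psi\le\tfrac92\omega\xi+C\psi .
\end{equation}

As $\bphi^T\bR_n=0$, there is a unique $\bOm_n$ with $\bW\bOm_n=\bR_n$ and $\bphi^T\bOm_n=0$. By \eqref{eq:sys}, $\Delta\bOm_n=\bPi_W\bY_n$. Put $\bV'_n=\kappa^{-1}\bPi_W(\bY_n+\bR_n+\gamma\bTh_n)$. The equations \eqref{eq:sys} give $\Delta(\bY_n+\bR_n+\gamma\bTh_n)=-\kappa(\bR_n+\gamma\bTh_n)$, and therefore
\[
\bOm_{n+1}=(\bI-\bW)\bOm_n-\gamma\bPi_W\bTh_n+\kappa\bV'_n,\qquad \Delta\bV'_n=\Delta\bOm_n-\kappa\bV'_n .
\]
Apply Lemma~\ref{lem:loop} to these sequences and to their first differences. In both cases the initial values are linear in $\bPsi_0$. With \eqref{eq:Th}, we obtain
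\begin{equation}\label{eq:Om}
|\bOm|_+\le2\tau\gamma(\chi+2\xi)+C\psi,\qquad |\Delta\bOm|\le9\tau\gamma\omega\xi+C\psi .
\end{equation}

\subsection*{Bound on the aggregate term}
We now prove (H4). On $\cU$ we have $\bphi^T\bY_n=-\gamma(c\,\bb_n+\bphi^T\bZ_n)$. Also $\bX_{n+1}=\bone\bphi^T\bY_n+\Delta\bOm_n-\bE_n$. Hence
\begin{align}
\sum\sigma_n+\eta|\ba|^2={}&\Big[\sum\ip{\bG_n}{\bE_n}+\Big(1-\frac{\mu L}2\Big)\xi^2\Big]+\gamma c\sum\ip{\bt_n}{\bb_n}\nonumber\\
&+\gamma\sum\ip{\bt_n}{\bphi^T\bZ_n}-\sum\ip{\bG_n+\bE_n}{\Delta\bOm_n}.\label{eq:four}
\end{align}

\emph{First term.} We have $\sum\ip{\bG_n}{\bE_n}=(\|\bG_N\|^2-\|\bG_0\|^2)/(4\kappa)-\kappa\xi^2$. Since $\mu L\le1$ and $\kappa\le\frac14$, the bracket is at least
\[
\frac{\|\bG_N\|^2}{4\kappa}+\frac14\xi^2-\cR .
\]

\emph{Second term.} Since $\Delta\bb_n=2\kappa\be_n+\kappa\ba_n$, the vector $\bk_n=\bb_n-\ba_n/2$ satisfies $\Delta\bk_n=\kappa\bt_n$. Moreover, $2\ip{\bt_n}{\ba_n}=\|\bt_n\|^2+\|\ba_n\|^2-\|\be_n\|^2$. Thus
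\[
\sum\ip{\bt_n}{\bb_n}=\frac{\|\bk_N\|^2-\|\bk_0\|^2}{2\kappa}-\frac\kappa2|\bt|^2+\frac{|\bt|^2+|\ba|^2-|\be|^2}4\ge\frac{|\ba|^2-M\xi^2}4-\cR .
\]
The second term is therefore at least $\frac\gamma{4\omega}\chi^2-\frac{\gamma\omega}4\xi^2-\cR$.

\emph{Third term.} We have $\nu|\bt|\le\chi+\omega\xi$. By \eqref{eq:Z}, this term is at least $-\gamma\xi(\chi+\omega\xi)-\cR$.

\emph{Fourth term.} Summation by parts gives
\[
-\sum\ip{\bG_n}{\Delta\bOm_n}=-\ip{\bG_N}{\bOm_N}+\ip{\bG_0}{\bOm_0}+2\kappa\sum\ip{\bE_n}{\bOm_{n+1}} .
\]
Use $\ip{\bG_N}{\bOm_N}\le\|\bG_N\|^2/(4\kappa)+\kappa|\bOm|_+^2$, the bounds \eqref{eq:Om}, and $4\kappa\tau\le1$. The fourth term is at least
\[
-\frac{\|\bG_N\|^2}{4\kappa}-\tau\gamma^2(\chi+2\xi)^2-\gamma\xi(\chi+2\xi)-9\tau\gamma\omega\xi^2-\cR .
\]

When the four estimates are added, the terms in $\bG_N$ cancel. Furthermore,
\[
2\gamma\xi\chi\le\frac\gamma{8\omega}\chi^2+8\gamma\omega\xi^2,\qquad \tau\gamma^2(\chi+2\xi)^2\le\frac\gamma{100\omega}(2\chi^2+8\xi^2).
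\]
Using $\omega,\tau\ge1$ and $\gamma\omega\tau\le1/100$, we conclude from \eqref{eq:four} that
\[
\sum\sigma_n+\eta|\ba|^2\ge\Big(\frac14-21\gamma\omega\tau\Big)\xi^2+\frac\gamma\omega\Big(\frac14-\frac18-\frac1{50}\Big)\chi^2-\cR\ge\frac{\xi^2}{25}+\frac{\gamma\chi^2}{10\omega}-\cR .
\]
Since $\eta|\ba|^2=\gamma\chi^2/(20\omega)$, absorbing the remainder gives $\sum\sigma_n\ge-C\psi^2$. This proves (H4).

\subsection*{The remaining conditions}
For (H1), take $\bY=\bone\bx^T$, $\bH=\bG$, $\bR=0$ and $\bP=-\bpi\bx^T/(\gamma c)$.

For (H2), a constant solution of \eqref{eq:sys} has $\bE=0$, $\bW\bY=0$ and $\bQ\bP=0$. Hence $\bTh=0$ and $\bone^T\bD=0$.

For (H5), suppose that $\xi$ and $\chi$ stay bounded as $N\to\infty$. By \eqref{eq:Z}--\eqref{eq:Om}, the sequences $\bZ_n,\bTh_n,\bOm_n$ are square summable. Since $\bQ\bP_n=\bQ\bZ_n$, $\bW\bY_n=\bW\Delta\bOm_n$ and $\bR_n=\bW\bOm_n$, every increment in \eqref{eq:sys} is square summable.

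For (H3), the hypothesis gives $\bY_n=\bE_n=\bG_n=0$, so $\Delta\bPsi_n\to0$ by (H5). The matrix $\bR_n$ is constant and $\gamma\Delta\bP_n=-\kappa\bR_n$, so $\bR_n=0$ and $\bP_n$ is constant. Then $\Delta\bH_n=\bQ\bP_n$ is constant and tends to zero, so it vanishes. The equation for $\Delta\bP_n$ now gives $\bH_n=0$. Finally, $\bQ\bP_n=0$ and $\bphi^T\bP_n=0$ imply $\bP_n=0$.

All conditions of Lemma~\ref{lem:gen} hold, which proves (a), (b) and (c). \qed

\end{document}
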